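# Solution Existence for Nonsmooth Semi-algebraic Optimization: A Classification of Mixed Frank–Wolfe Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of functions has the Frank–Wolfe property if every optimization problem built from it by affine substitutions, nonnegative combinations, maxima and minima has a solution whenever its optimal value is finite. We classify the families of continuous semi-algebraic functions, in any number of variables, that have this property and are *mixed*: some member tends superlinearly to $+\infty$ along a half-line, and some member tends superlinearly to $-\infty$. The maximal such families correspond bijectively to the orders of the multiplicative group of positive rationals, other than the usual order and its reverse. A maximal family couples three or more growth rates exactly when its order, or the reverse order, refines the valuation at a prime minus a real multiple of the logarithm. For locally Lipschitz problems built from these families, a finite optimal value is attained on a compact set exactly when it is not a tangency value at infinity.

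**Keywords** Solution existence · Frank–Wolfe theorem · Nonsmooth optimization · Semi-algebraic function · Valuation · Compactness

**Mathematics Subject Classification** 90C26 · 90C30 · 14P10 · 06F15

## 1 Introduction

An optimization problem with a finite optimal value need not have a solution. Deciding whether it does is strongly NP-hard already for a quartic polynomial [1].

Existence results are of two kinds. The first kind examines a single problem at infinity. Tangency varieties were used for this purpose in [20] for polynomial problems, in [14] for semi-algebraic problems, and by Hung, Chuong and Anh [12] for locally Lipschitz problems.

The second kind guarantees attainment throughout a class of problems. Its prototype is the theorem of Frank and Wolfe [11]; see [9, 10, 15, 21] for extensions. Belousov and Klatte [5] proved attainment for all problems with convex polynomial data. For convex sets, the only obstruction is a flat asymptote [13, 17]. Sufficient conditions for nonconvex data come from asymptotic analysis, notably the horizon and retractive directions of [6]; see also [4, 19]. The authors of [12] ask how the tangency approach compares with asymptotic analysis. This leads us to ask how far results of the second kind can reach.

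Let $\Phi$ be a family of continuous semi-algebraic functions $\varphi:\mathbb R^k\to\mathbb R$, where $k$ may depend on $\varphi$. We consider the problem

$$\inf_{x\in\mathbb R^n}\{f(x)\mid x\in\Omega,\ h_i(x)\le 0,\ i=1,\dots,m\}.\tag{P}$$

It is *built from* $\Phi$ if $\Omega$ is a polyhedron and $f,h_i$ are obtained from affine functions and functions $\varphi(Ax+b)$, $\varphi\in\Phi$, by finitely many nonnegative linear combinations, maxima and minima. The family has the *Frank–Wolfe property* if every such problem with finite $\inf(P)$ has a solution. By [5], the convex polynomials form such a family.

We call $\Phi$ *mixed* if there are $\varphi_\pm\in\Phi$ and half-lines on which

$$\varphi_+(b_++tv_+)\sim c_+t^{p},\qquad \varphi_-(b_-+tv_-)\sim -c_-t^{q}\qquad(t\to+\infty),\tag{1.1}$$

with $c_\pm>0$ and $p,q>1$. For mixed families we answer three questions:

- Which families have the Frank–Wolfe property?
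- What are the maximal ones?
- When is the solution set of a problem built from such a family compact?

Theorem 4.1 gives a necessary and sufficient condition in terms of a single order on the group of growth exponents. Theorem 5.2 lists all maximal mixed families. Theorem 5.1 shows that, as soon as one function couples three growth rates, the order must come from a prime number. For instance, the pair

$$(1+x_1^6)(1+x_2^6),\qquad -t^2$$

has the Frank–Wolfe property because of the prime $3$, whereas the pair $(1+x_1^2)(1+x_2^2)$, $-t^6$ does not have it. No convexity, smoothness or nondegeneracy is assumed.

The main difficulty is necessity, since lower-order terms might conceivably rescue attainment. A rigidity result, Proposition 3.1, rules this out. It is related in spirit to the recovery of multiplication from a nonlinear curve in [16]. We also borrow the idea of studying constraints through the maps that preserve them [8], the polyhedrality of tropicalizations [2, 3], and the argument behind Ostrowski's theorem [18].

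Section 2 contains the definitions and two lemmas on orders. Section 3 proves the rigidity result. Section 4 treats existence and compactness, and Section 5 describes the maximal families. Section 6 concludes.

## 2 Preliminaries and Orders of the Growth Exponents

Let $\Gamma$ be the multiplicative group of positive rationals, and let $\nu_\ell$ be the valuation at a prime $\ell$. Let $K$ be the ordered field of germs at $+\infty$ of semi-algebraic functions of one variable $t$, and let $K_\infty$ be the set of germs tending to $+\infty$.

We use the following standard facts [7]. Every nonzero $x\in K$ is asymptotic to $ct^a$ with $c\ne0$ and $a=:\deg x$ rational. Every germ is a finite linear combination of powers $t^a$, $a\in\Gamma$, plus a constant, plus a germ tending to $0$. A semi-algebraic family of non-empty sets has a semi-algebraic selection.

For a semi-algebraic set $X\subset\mathbb R^r$, let $X(K)$ be the set of $x\in K^r$ with $x(t)\in X$ for large $t$, and put

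$$\deg X:=\{(\deg x_1,\dots,\deg x_r)\mid x\in X(K)\cap K_\infty^r\}.$$

**Lemma 2.1** (See [2, 3]) *The set $\deg X$ is the intersection of $\Gamma^r$ with a finite union of closed rational polyhedral cones.*

The cited results give closed polyhedra. These can be taken to be cones because $X(K)$ is stable under $t\mapsto t^c$, $c\in\Gamma$.

**Definition 2.1** Let $\varphi:\mathbb R^k\to\mathbb R$ be continuous and semi-algebraic, and let $W_r:=\{u\in\mathbb R^r\mid u_1>\dots>u_r>0\}$.

(i) A *frame* of $\varphi$ is a tuple $F=(v_0,\dots,v_r)$ of vectors of $\mathbb R^{k+1}$, with $r\geq 1$. Its *slice* is
$$X_F:=\Big\{\omega\in\mathbb R^r\ \Big|\ v_0+\sum_i\omega_iv_i\in\operatorname{epi}\varphi\Big\}.$$

(ii) The *degree set* of $F$ is $D_F:=W_r\cap\deg X_F$. Its closure in $W_r$ is denoted by $\overline D_F$.

(iii) The set $\widetilde D_F$ consists of the vectors $\deg\omega\in W_r$, $\omega\in K_\infty^r$, such that $v_0+\sum_i\omega_iv_i+\epsilon\in(\operatorname{epi}\varphi)(K)$ for some $\epsilon\in K^{k+1}$ tending to $0$.

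By Lemma 2.1, $D_F=\overline D_F\cap\Gamma^r$. Fix finitely many rational linear hyperplanes such that $\overline D_F$ is a union of cells of their arrangement in $W_r$. A *wall* is a relatively open cell of dimension $r-1$ near whose points $\overline D_F$ coincides with a half-space $\langle n,u\rangle\ge0$. Its *length* is the number of nonzero entries of $n$, that is, the number of growth rates it couples.

Consider a path in $W_r$ that starts in the interior of $\overline D_F$, meets the hyperplanes at isolated times, and never meets two at once. It can leave $\overline D_F$ only by crossing a wall from the positive to the negative side. Applying this to generic segments and passing to the limit gives the following test.

**(W)** If $\overline D_F$ is the closure of its interior, $a\in\overline D_F$, and $\langle n,d\rangle\ge0$ for every wall whose closure contains $a$, then $a+\varepsilon d\in\overline D_F$ for all small $\varepsilon>0$.

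**Definition 2.2** An *order* is a total order $\prec$ on $\Gamma$ that is invariant under multiplication.

(i) It is *exotic* if it is neither the usual order nor its reverse.

(ii) It is *adic* if there are a prime $\ell$ and $s\in\mathbb R$ such that $\nu_\ell(c)-s\log c>0$ implies $c\succ1$. We then say that it *refines* $\nu_\ell-s\log$.

An order is exotic exactly when $c\succ1\succ c'$ for some $c,c'>1$. These two numbers are then multiplicatively independent. By Kronecker's theorem, the numbers $c^i/c'^j$ with $i,j\ge1$ are dense in $(0,\infty)$. Hence, for an exotic order,

$$\{a\mid a\succ b\}\ \text{ and }\ \{a\mid a\prec b\}\ \text{ are dense in }(0,\infty)\text{ for every }b\in\Gamma.\tag{2.1}$$

An order and its reverse cannot both be adic, because there are rationals near $1$ with large valuations at any two given primes.

We write $[a]$ for the element $a\in\Gamma$ in the group ring $\mathbb R[\Gamma]$.

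**Lemma 2.2** *Let $\mathcal M\subset\mathbb R[\Gamma]$ consist of elements with coefficient sum zero. Suppose that $\mathcal M$ is stable, up to positive scalars, under multiplication by every $[c]$, and that no non-empty positive combination of its elements vanishes. Then there is an order with the following property: each $\mu\in\mathcal M$ has a positive coefficient at some $a$ and a negative coefficient at some $b\prec a$.*

*Proof* The ring $\mathbb R[\Gamma]$ is a domain. Let $A_+$ be the set of its nonzero elements with nonnegative coefficients. By Zorn's lemma, $\mathcal M$ lies in a maximal set $N\not\ni0$ that is closed under addition and under multiplication by $A_+$.

Suppose $x\ne0$ and $\pm x\notin N$. Maximality gives $g,g'\in A_+$ and $y,y'\in N$ with $gx+y=0=-g'x+y'$. Then $0=g'y+gy'\in N$, which is false. Hence $a\succ b\Leftrightarrow[a]-[b]\in N$ defines an order.

If the conclusion failed for $\mu$, then $-\mu$ would be a positive combination of elements $[b]-[a]\in N$. This again gives $0\in N$. □

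**Lemma 2.3** *Let $\prec$ be exotic, and let $n\in\mathbb Q^r$ have at least two negative entries. Let $U$ be a non-empty relatively open set of positive vectors in $n^\perp$. Suppose that for each rational $a\in U$ there are $i,j$ with $n_i>0>n_j$ and $a_j\prec a_i$. Then $\prec$ is adic.*

*Proof* Fix a rational $a\in U$. Let $\theta\in(0,1)$ be the share of one index in the sum $\sum_{n_j<0}|n_j|a_j$. Multiply that coordinate by $\xi/\theta$, and the other coordinates with $n_j<0$ by $(1-\xi)/(1-\theta)$. The result lies in $U$ for $\xi$ in a compact interval $I\subset(0,1)$ around $\theta$. Hence there is $C\in\Gamma$ such that, for each rational $\xi\in I$, either $\xi\prec C$ or $1-\xi\prec C$.

Choose $N_0\ge2$ such that $NI$ contains an integer for all $N>N_0$. Enlarge $C$ so that $C\succ N^{\pm1}$ for all positive integers $N\le N_0$. Put

$$\psi(c):=\sup\{i/j\mid i,j\in\mathbb Z,\ j>0,\ C^i\preceq c^j\}\in[-\infty,+\infty].$$

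This function is nondecreasing for $\prec$ and satisfies $\psi(C)=1$. Also $\psi(cc')=\psi(c)+\psi(c')$ whenever the sum is defined. For positive integers $x,y$ with $x+y=N$ and $x\in NI$, we have

$$\psi(N)\ge\min\{\psi(x),\psi(y)\}-1.\tag{2.2}$$

Induction gives $\psi(N)\ge-O(\log N)$. Thus $s_0:=\inf_{N\ge2}\psi(N)/\log N$ is finite. The function $\psi':=\psi-s_0\log$ is nonnegative on the positive integers, and it satisfies (2.2) with another constant in place of $1$.

Suppose that $\psi'$ is positive at two primes $\ell,\ell'$. For large $N$, take the largest $j$ such that $(\ell\ell')^j$ is smaller than the length of $NI$. The Chinese remainder theorem gives $x\in NI$ with $\ell^j\mid x$ and $\ell'^j\mid N-x$. Hence $\psi'(N)\ge\delta\log N-O(1)$ for some $\delta>0$. Applying this to powers yields $\psi'(N)\ge\delta\log N$ for all $N\ge2$, contrary to the choice of $s_0$.

Therefore $\psi=u\nu_\ell+s_0\log$ for some prime $\ell$ and $u\in[0,\infty]$, with the convention $\infty\cdot0=0$. The case $u=0$ is excluded because $\prec$ is exotic. So $\prec$ refines $\nu_\ell-s\log$ with $s=-s_0/u$. □

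## 3 Linear Retractions and Rigidity at Infinity

In this section we derive consequences of the Frank–Wolfe property.

A *basic set* is a set defined by finitely many non-strict linear inequalities and constraints $Az+b\in\operatorname{epi}\varphi$, $\varphi\in\Phi$. It is the feasible set of a problem built from $\Phi$. Conversely, let $S$ be the feasible set of a problem (P) built from $\Phi$. Introducing one variable for each subexpression shows that

$$\{(x,u)\mid x\in S,\ f(x)\le u\}\ \text{ is a projection of a finite union of basic sets.}\tag{3.1}$$

**Lemma 3.1** *If $\Phi$ has the Frank–Wolfe property, then there are an ultrapower $\mathbb R^*$ of $\mathbb R$ and an $\mathbb R$-linear map $L:K\to\mathbb R^*$ such that:*

(i) *$Lx=\lim x$ for every bounded germ $x$;*

(ii) *$Lx$ exceeds every real number when $x\in K_\infty$;*

(iii) *$L$, applied coordinatewise, maps $(\operatorname{epi}\varphi)(K)$ into $(\operatorname{epi}\varphi)(\mathbb R^*)$ for every $\varphi\in\Phi$.*

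*Proof* Take a finite-dimensional subspace $V\ni1$ of $K$ and a number $M$. Take also finitely many elements $v$ of $V\cap K_\infty$ and finitely many points of epigraphs with coordinates in $V$.

Choose a basis $1,z_1,\dots,z_N$ of $V$ such that $z_1,\dots,z_j$ span the germs of $V$ that tend to $0$. Each $x\in V$ equals $\hat x(z)$ for a unique affine function $\hat x$ on $\mathbb R^N$. Minimize $|\zeta_1|+\dots+|\zeta_j|$ subject to the inequalities $\hat v(\zeta)\ge M$ and to the chosen epigraph constraints, with each coordinate $x$ replaced by $\hat x(\zeta)$.

The point $z(t)$ is feasible for large $t$, so the optimal value is $0$. Let $\zeta$ be a solution. The linear map $x\mapsto\hat x(\zeta)$ satisfies (i) on $V$, is at least $M$ at each chosen $v$, and preserves the chosen constraints. Extend it linearly to $K$.

These finite lists of requirements form a directed set. An ultrafilter containing its tails yields $L$. □

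Fix such a map $L$ for the rest of the section. Call a semi-algebraic set $X$ *invariant* if $L(X(K))\subset X(\mathbb R^*)$. Since $L$ is order preserving, closed half-spaces are invariant. Invariance passes to affine preimages, finite intersections and projections.

In $\mathbb R^*$, the symbols $o(1)$ and $O(1)$ denote infinitesimal and finite elements. Put $m_a:=L(t^a)$ and $T:=m_1$. Let $d(y)\in[-\infty,+\infty]$ be the standard part of $\log|y|/\log T$; it obeys the usual rules for degrees. By (ii),

$$x\sim ct^a,\ a>0\quad\Longrightarrow\quad Lx=(c+o(1))m_a,$$

and $m_b=o(m_a)$ for $b<a$. Thus $\beta(a):=d(m_a)$ is nondecreasing on $\Gamma$, and $\beta(1)=1$.

**Proposition 3.1** *Let $\rho>1$ be rational and $C>0$. There is no invariant set $Y\subset\mathbb R^2$ whose fiber over every large $x$ is non-empty and contained in $[x^\rho/C,\,Cx^\rho]$.*

*Proof* Suppose that $Y$ exists. For $g\in K$ and $x\in K_\infty$, define the defect

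$$\Delta_g(x):=L(g\circ x)-g(Lx),$$

and write $\Delta_b$ when $g=t^b$. The defect is linear in $g$, and it is infinitesimal when $g$ is bounded.

Let $g_1$ and $g_2$ be the infimum and the supremum of the fibers. Both belong to $K_\infty$ and have degree $\rho$. Apply invariance to selections of $Y$ that differ from $g_1,g_2$ by germs tending to $0$. This gives $\Delta_{g_1}\ge0\ge\Delta_{g_2}$. Expanding $g_1$ and $g_2$ in powers of $t$, we find a finite set $B\subset\Gamma\cap(0,\rho)$ containing $1$ and a real number $C'$ such that

$$|\Delta_\rho(x)|\le C'\sum_{b\in B}|\Delta_b(x)|+1\qquad\text{for all }x\in K_\infty.\tag{3.2}$$

Put $\rho':=\max B\in[1,\rho)$. We show that (3.2) improves any bound on $\Delta_\rho$, although a best bound exists.

*Step 1: $\beta(a)=a$.* By (3.2), $\Delta_\rho(x)=O(m_{\rho'a}+m_a^{\rho'})$ whenever $\deg x=a$. For $x=t^a$ this gives $m_{\rho a}=(1+o(1))m_a^\rho$. Hence $\beta(\rho a)=\rho\beta(a)$, and $\beta$ is finite and positive.

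Let $0<b<a$ be rational with $c:=(\rho-1)a+b>\rho'a$. Then

$$\Delta_\rho(t^a+t^b)-\Delta_\rho(t^a)=(\rho+o(1))m_c-(\rho+o(1))m_a^{\rho-1}m_b.$$

Since $m_{\rho'a}=o(m_c)$, it follows that

$$\max\{\rho\beta(c/\rho),\,\rho'\beta(a)\}=\max\{(\rho-1)\beta(a)+\beta(b),\,\rho'\beta(a)\}.\tag{3.3}$$

Let $\beta_-\le\beta_+$ be the one-sided limits of $\beta$ at a real point $\xi>0$. Let $a\downarrow\xi$ and $b\uparrow\xi$, keeping $c/\rho>\xi$. Then (3.3) gives $\rho\beta_+=(\rho-1)\beta_++\beta_-$. So $\beta$ extends continuously to $(0,\infty)$.

For $a,b$ near $\xi$, both maxima in (3.3) are attained by their first entries. By continuity,

$$\rho\beta(\xi)=(\rho-1)\beta(\xi+\eta)+\beta(\xi-(\rho-1)\eta)\qquad\text{for small }\eta>0.$$

The function $\beta(\xi)/\xi$ is unchanged by $\xi\mapsto\rho\xi$, so it attains its maximum. By the last identity, its set of maximizers is open as well as closed. Hence it is constant, and $\beta(a)=a$.

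*Step 2: the best bound.* Let $\gamma$ be the largest number such that

$$d(\Delta_\rho(x))\le(\rho-\gamma)\deg x\qquad\text{for all }x\in K_\infty.\tag{3.4}$$

We claim that it exists and that $0<\gamma\le1$. By (3.2), the number $\rho-\rho'$ satisfies (3.4). For rational $0<b<\rho-1$, the germ $x=(t^\rho+t^b)^{1/\rho}$ satisfies $x-t\to0$. Hence $Lx=T$ and $\Delta_\rho(x)-\Delta_\rho(t)=m_b$. So (3.4) forces $b\le\rho-\gamma$ for all such $b$, which proves the claim.

*Step 3: $G(a):=\log m_a$ is almost linear.* Let $0<\eta<a$ be rational, and take an integer $N\ge2$ with $N\eta\ge a$. Apply (3.4) to $t^a+jt^{a-\eta}$ for $j=0,\dots,N$, and expand both $\rho$-th powers to order $N$. The remainders contribute terms of degree at most $(\rho-1)a\le(\rho-\gamma)a$. Thus

$$\sum_{i=0}^N\binom{\rho}{i}j^i\Big(L(t^{\rho a-i\eta})-m_a^{\rho-i}m_{a-\eta}^i\Big)$$

has degree at most $(\rho-\gamma)a$ for $N+1$ values of $j$. Inverting a Vandermonde matrix gives the same bound for each coefficient of this polynomial in $j$.

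Suppose $2\eta<\gamma a$. Compare the coefficient $i=2$ for the step $\eta$ with the coefficient $i=1$ for the step $2\eta$. This gives $d(m_am_{a-2\eta}/m_{a-\eta}^2-1)\le2\eta-\gamma a<0$. Taking logarithms here and in the coefficient $i=0$, we obtain

$$d\big(G(a)-2G(a-\eta)+G(a-2\eta)\big)\le2\eta-\gamma a,\qquad d\big(G(\rho a)-\rho G(a)\big)\le-\gamma a.$$

Given $a<a'$ in $\Gamma$, choose a small $\eta$ such that $a'$ and $\rho a$ lie in $a+\eta\mathbb N$. Sum the first estimate along this grid. It shows that $G$ agrees at $a,a',\rho a$ with an affine function, up to errors of degree at most $2\eta-\gamma a$. By the second estimate, the constant term of that function obeys the same bound. Letting $\eta\to0$ gives

$$d\big(G(a')/a'-G(a)/a\big)\le-\gamma a\qquad(a<a').\tag{3.5}$$

*Step 4: improving the bound.* Fix $a_0\in\Gamma$ and put $U:=m_{a_0}^{1/a_0}$. By (3.5),

$$d(m_c-U^c)\le c-\gamma\min\{c,a_0\}\qquad(c\in\Gamma).$$

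The right-hand side is nonnegative and nondecreasing in $c$. Hence every $y\in K_\infty$ with $\deg y\ge a_0$ satisfies $Ly=(1+\epsilon)y(U)$ with $d(\epsilon)\le-\gamma a_0$.

Let $x\in K_\infty$ and $b\in B$. Apply this to $x$ and $x^b$, with $a_0=\min\{1,b\}\deg x$. We get

$$d(\Delta_b(x))\le(b-\gamma\min\{1,b\})\deg x\le(\rho'-\gamma)\deg x.$$

Since $\rho'-\gamma\ge0$, inequality (3.2) yields $d(\Delta_\rho(x))\le(\rho'-\gamma)\deg x$. This contradicts the maximality of $\gamma$. □

For the rest of the section, assume that $\Phi$ is also mixed. A *degree system* has finitely many unknowns $u_i\in\Gamma$ and finitely many constraints $(u_{i_1},\dots,u_{i_k})\in\deg X$, with $X$ invariant. The invariant sets

$$X_+:=\{x\ge0,\ y\ge\varphi_+(b_++xv_+)\},\qquad X_-:=\{x\ge0,\ y\le-\varphi_-(b_-+xv_-)\}$$

give the constraints $u'\ge pu$ and $u'\ge u/q$. With auxiliary unknowns, we can therefore impose $u'\ge cu$ for any $c$ in the semigroup $E$ generated by $p$ and $1/q$.

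**Lemma 3.2** *A solvable degree system cannot imply $u_1=\rho u_2$ for a constant $\rho\ne1$. Consequently, $E$ is dense in $(0,\infty)$.*

*Proof* Suppose that it does. By symmetry, assume $\rho>1$. Fix a solution $\bar u$, and add the constraints $u_i\ge q^{-j}u_2$, with $j$ so large that $\bar u$ extends to a solution.

Introduce a real variable $z_i$ for each unknown. Replace each constraint by the condition that some $x\in X$ satisfies $z_{i_l}/\kappa\le x_l\le\kappa z_{i_l}$ for all $l$. This defines an invariant set, which contains the curve $z_i=t^{\bar u_i}$ when $\kappa$ is large.

At any $K$-point of this set with $z_2\in K_\infty$, the added constraints force all variables into $K_\infty$. Their degrees solve the system, so $\deg z_1=\rho\deg z_2$. By semi-algebraic selection, the projection to $(z_2,z_1)$ is a set excluded by Proposition 3.1.

If $p^i=q^j$ with $i,j\ge1$, the system $u_1\ge p^iu_2$, $u_2\ge q^{-j}u_1$ contradicts what we have proved. Hence $\log p/\log q$ is irrational, and $E$ is dense. □

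For $a\in D_F$, define the tangent cone in relative coordinates by

$$Z(F,a):=\{w\in\mathbb R^r\mid (a_i(1+\varepsilon w_i))_i\in\overline D_F\text{ for all small }\varepsilon>0\}.$$

It is closed, and it is stable under adding constant vectors because $\overline D_F$ is a cone.

**Proposition 3.2** *Let $\Phi$ be a mixed family with the Frank–Wolfe property, and consider frames of its members.*

(i) *$\widetilde D_F=D_F$ for every frame $F$.*

(ii) *Given finitely many pairs $(F,a)$ with $a\in D_F$, there is an injective real function $w$, defined on the set of coordinates of these vectors $a$, such that $(w(a_i))_i\in\operatorname{int}Z(F,a)$ for each pair. In particular, every $\overline D_F$ is the closure of its interior.*

*Proof* (i) The invariance of $X_\pm$ gives $\beta(ca)\ge c\beta(a)$ for $c\in E$. Since $\beta$ is nondecreasing and $E$ is dense, $\beta(a)=a$.

Let $\omega$ witness $a\in\widetilde D_F$. Then $L\omega\in X_F(\mathbb R^*)$ and $d(L\omega_i)=a_i$. By transfer, for each rational $\eta>0$ the slice $X_F$ meets $\prod_i[\tau^{a_i-\eta},\tau^{a_i+\eta}]$ for arbitrarily large real $\tau$, and hence for all large $\tau$. A selection gives a point of $\deg X_F$ within $\eta$ of $a$ in each coordinate. Lemma 2.1 yields $a\in D_F$.

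(ii) Let $Q\subset\Gamma$ be the set of coordinates. Let $M$ be the set of maps $u:Q\to\mathbb R$ with $(u(a_i))_i\in\overline D_F$ for each pair. Near the identity map, $M$ is a finite union of closed rational polyhedra. It suffices to show that $M$ has interior points arbitrarily near the identity. Indeed, for a generic such point $u$ we can take $w(c):=u(c)/c-1$.

Suppose not. Choose a rational point $b$ near the identity, in a cell of $M$ of locally maximal dimension. Near $b$, the set $M$ coincides with a proper rational subspace $V$, and the coordinates of $b$ are distinct.

Slices are invariant, and constraints $u'\ge cu$ with $c\in E$ can confine all ratios of unknowns. So there is a degree system $\Sigma$ whose solutions, restricted to $Q$, lie in $V$ and include all rational points of $V$ in a conic neighborhood of $b$.

Take a nonzero rational $n\in V^\perp$ of minimal support. The support is not a singleton because $b>0$, and it is not a pair by Lemma 3.2. Label three of its indices $1,2,3$. By minimality, the projection of $V$ to the support is the whole hyperplane orthogonal to $n$. Hence there are rational $v',v''\in V$ with first coordinate $1$ that vanish on the support outside $\{1,2\}$ and $\{1,3\}$, respectively.

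Choose a small rational $\delta>0$ with $p,q\in1+\delta\mathbb N$. For each point $c$ of this grid in $[1,\max\{p,q\}]$, consider the four vectors

$$(c/b_1)b+i\delta v'+j\delta v'',\qquad i,j\in\{0,1\}.$$

Introduce one unknown $H(y)$ for each rational $y$ occurring as a coordinate, and impose $\Sigma$ on the image under $H$ of each vector. Add the constraints $H(p)\ge pH(1)$ and $H(q)\le qH(1)$. The identity solves this degree system.

For any solution, the alternating sum of the four equations given by $n$ is

$$n_1\big(H(c)-2H(c+\delta)+H(c+2\delta)\big)=0.$$

So $H$ is affine on the grid. The last two constraints force its constant term to vanish. Thus $H(p)=pH(1)$, contrary to Lemma 3.2. □

## 4 Solution Existence and Compactness

We now prove the main characterization. Here $e_i$ denotes the $i$-th unit vector.

**Theorem 4.1** *A mixed family $\Phi$ of continuous semi-algebraic functions has the Frank–Wolfe property if and only if there are an order $\prec$ and a sign $\sigma\in\{1,-1\}$ such that every frame $F$ of every member satisfies the following conditions.*

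(A) *$\widetilde D_F=D_F$.*

(B) *If $a\in D_F$ and $a_i$ is the $\prec$-least coordinate of $a$, then $a-\sigma\varepsilon e_i\in D_F$ for all small rational $\varepsilon>0$.*

*Any such order is exotic.*

Condition (A) excludes asymptotes. Condition (B) says that one distinguished growth rate can always be moved. Moving the fastest rate is the idea behind the horizon and retractive directions of [6]. For a mixed family, a different rate has to be chosen.

*Proof* The half-lines in (1.1) give frames whose degree sets are defined in $W_2$ by

$$u_1\ge pu_2\qquad\text{and}\qquad u_1\le qu_2.\tag{4.1}$$

For these sets, (B) gives $p\succ1\succ q$ if $\sigma=1$, and $q\succ1\succ p$ if $\sigma=-1$. So the order is exotic.

[Sufficiency] We prove the following replacement property.

**(R)** For every $K$-point $z$ of a basic set, there is a polynomial curve $z'$ that lies in this set for large $t$. Every affine function has the same limit along $z'$ as along $z$, and it is constant along $z'$ if this limit is finite.

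Write $z=z_0+\sum_{i=1}^rt^{a_i}z_i+\epsilon$, with $a\in W_r$ and $\epsilon\to0$. If $r=0$, take $z'=z_0$. Otherwise, each constraint $Az+b\in\operatorname{epi}\varphi$ gives a frame $F=(Az_0+b,Az_1,\dots,Az_r)$, and $a\in\widetilde D_F=D_F$.

By (B) and (2.1), we can move the $\prec$-least coordinate slightly, to a rational value $\succ a_1,\dots,a_r$, without leaving any of these degree sets. Repeat this $r$ times, so that each coordinate is moved once. There are infinitely many choices at each step. Hence the final vector $a'\in W_r$ can be kept off any prescribed finite set of hyperplanes.

Choose $a'$ so that distinct monomials in the polynomials describing the slices $X_F$ have distinct $a'$-weighted degrees. Then all $\omega\in K_\infty^r$ of degree $a'$ give the same signs to these polynomials. As $a'\in D_F$, the curve $(t^{a'_i})_i$ lies in every $X_F$ for large $t$.

Thus $z':=z_0+\sum_it^{a_i'}z_i$ satisfies the epigraph constraints. The statement about affine functions holds because $a$ and $a'$ are both decreasing, and it implies the linear inequalities. Replacing $t$ by a power of $t$ makes $z'$ polynomial. This proves (R).

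If $\inf(P)$ is finite, select a curve in one of the basic sets in (3.1) along which $u\to\inf(P)$. By (R), that set has a point with $u=\inf(P)$. So (P) has a solution.

[Necessity] Condition (A) is Proposition 3.2(i). We obtain (B) in three steps.

*Step 1: choice of the sign.* To each rational point $a$ of each wall, with normal $n$, attach the element $\sum_in_ia_i[a_i]$. Its coefficient sum is zero. For finitely many such elements, Proposition 3.2(ii) gives one function $w$ with $\sum_in_ia_iw(a_i)>0$ for all of them. So no positive combination vanishes, and Lemma 2.2 gives an order $\prec_0$. It is exotic by (4.1).

If some normal has two negative entries, then $\prec_0$ is adic by Lemma 2.3. If some normal has two positive entries, then the reverse order is adic, by the same lemma applied to $-n$. These cases exclude each other. Hence there is $\sigma$ such that $\sigma n$ has exactly one positive entry for every wall.

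We treat $\sigma=1$. The case $\sigma=-1$ follows by replacing $Z(F,a)$ and $w$ by their negatives below.

*Step 2: if $w\in\operatorname{int}Z(F,a)$ has a unique smallest coordinate $w_i$, then $-e_i\in Z(F,a)$.* In relative coordinates, a wall whose closure contains $a$ has the inequality

$$\lambda(w):=w_k-\sum_{j\ne k}\theta_jw_j\ge0,\qquad\theta_j\ge0,\quad\sum_{j\neq k}\theta_j=1.$$

Consider the path $w^\tau:=(1-e^{-\tau w})/\tau$, $\tau>0$, defined coordinatewise. It tends to $w$ as $\tau\to0$. The starting points whose paths meet a given subspace of codimension two form a null set. So, after a small perturbation of $w$, the path meets the hyperplanes of the arrangement through $a$ one at a time and at isolated times. We have

$$\lambda(w^\tau)=\frac{e^{-\tau w_k}}{\tau}\Big(\sum_{j\ne k}\theta_je^{\tau(w_k-w_j)}-1\Big).$$

The bracket is convex in $\tau$ and vanishes at $0$, so it cannot pass from positive to negative values. Hence the path never leaves $Z(F,a)$. Subtracting a constant vector and rescaling gives $(-e^{-\tau(w_j-w_i)})_j\in Z(F,a)$. Now let $\tau\to\infty$.

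*Step 3: choice of the order.* Call $(F,a,i)$ *blocked* if $a\in D_F$ and $-e_i\notin Z(F,a)$. Given finitely many blocked triples, take $w$ from Proposition 3.2(ii). By Step 2, each triple has an index $j$ with $w(a_j)<w(a_i)$. For large $\tau$, the function $\tilde w:=-e^{-\tau w}$ therefore satisfies

$$\sum_{j\ne i}\big(\tilde w(a_i)-\tilde w(a_j)\big)>0$$

for all these triples. So Lemma 2.2 applies to the elements $\sum_{j\ne i}([a_i]-[a_j])$ attached to all blocked triples. It gives an order in which a blocked coordinate is never the least one. This is (B). □

We next compare this with the tangency approach. Put $S_{lev}(\lambda):=\{x\in S\mid f(x)\le\lambda\}$. For locally Lipschitz data and unbounded $S$, let $T^\infty(P)$ be the set of tangency values at infinity from [12, Definition 2.1]. We need only two facts about it. Each element is the limit of $f$ along a feasible sequence tending to infinity. If $\inf(P)$ is finite and $\lambda$ is smaller than every element of $T^\infty(P)$, then $S_{lev}(\lambda)$ is compact [12, Proposition 2.1].

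**Corollary 4.1** *Let* (P) *be built from a mixed family with the Frank–Wolfe property.*

(i) *$\inf(P)=-\infty$ if and only if $f\to-\infty$ along a polynomial curve that is feasible for large $t$.*

(ii) *Suppose that the data are locally Lipschitz, $S$ is unbounded and $\inf(P)$ is finite. Then $S_{lev}(\lambda)$ is compact if and only if $\lambda$ is smaller than every element of $T^\infty(P)$. In particular, the non-empty solution set is compact if and only if $\inf(P)\notin T^\infty(P)$.*

*Proof* For (i), apply (R) to a curve in (3.1) with $u\to-\infty$. For (ii), suppose that some element of $T^\infty(P)$ is at most $\lambda$. Select a curve in (3.1) with $\|x\|\ge t$ and $u=\lambda+1/t$. Then (R) gives an unbounded curve in $S_{lev}(\lambda)$. The converse is the fact quoted above. □

Thus the sufficient condition for compactness in [12, Theorem 4.1], which is not necessary in general [12, Example 4.2], is necessary for these problems.

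The next example shows that Theorem 4.1 fails for families that are not mixed.

**Example 4.1** Let $Q:=\{x\in\mathbb R^3\mid x_1x_3=x_2^2\}$ and

$$\varphi(x):=\operatorname{dist}(x,Q)-\sqrt{1+\|x\|}.$$

Given a $K$-point $z=z_0+\sum_it^{a_i}z_i+\epsilon$ of a basic set, put $z':=z_0+\frac12\sum_it^{a_i}z_i$. A constraint $\varphi(x)\le y$ with bounded $x$ is preserved by continuity. If $x$ is unbounded, then for large $t$

$$\operatorname{dist}(x',Q)-y'\le\tfrac12\sqrt{\|x\|}+O(1)<\sqrt{1+\|x'\|}.$$

As in the sufficiency proof, $\{\varphi\}$ has the Frank–Wolfe property.

However, (B) fails. For the frame $(0,e_1,e_2,e_3)$, the vector $(5,4,3)$ lies in $D_F$. After a small change of one coordinate, $x_1x_3-x_2^2$ has degree at least $8$. Since $\operatorname{dist}(x,Q)\ge c|x_1x_3-x_2^2|/\|x\|$ for some $c>0$, the new vector is not in $D_F$.

## 5 Maximal Families and Prime Numbers

We first show what (B) means for the walls.

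**Theorem 5.1** *Let $\Phi$ be a mixed family.*

(i) *If $\Phi$ satisfies* (A) *and* (B) *for $(\prec,\sigma)$, then every wall has an inequality of the form*
$$\sigma\Big(u_k-\sum_{j\in J}\alpha_ju_j\Big)\ge0,\qquad k\notin J,\quad\alpha_j\in\Gamma.\tag{5.1}$$

(ii) *If, in addition, some wall has length at least three, then $\prec$ refines $\nu_\ell-s\log$ for a prime $\ell$ and a real number $s$. At every point $u$ of every wall,*
$$\nu_\ell(\alpha_j)\ge s\log(u_k/u_j)\qquad\text{for all }j\in J.\tag{5.2}$$

(iii) *Conversely, suppose that* (A) *holds, each $\overline D_F$ is the closure of its interior, and all walls have the form* (5.1) *with the same $\sigma$. If, for some $\ell$ and $s$,* (5.2) *holds strictly on the closure in $W_r$ of every wall, then $\Phi$ has the Frank–Wolfe property.*

*Proof* (i) Let $a$ be a rational point of a wall with normal $n$. By (2.1), a small change makes the coordinates outside the support of $n$ larger, for $\prec$, than the others. So (B) implies that the $\prec$-least coordinate in the support has $\sigma n_i<0$.

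Suppose that $\sigma n$ has two positive entries. Move one of these coordinates slightly so that it becomes $\prec$ all coordinates with $\sigma n_i<0$, and use the other to stay on the wall. This contradicts the preceding sentence. Hence (5.1) holds, and

$$a_j\prec a_k\quad\text{for some }j\in J.\tag{5.3}$$

(ii) Lemma 2.3, applied to $\sigma n$, shows that $\prec$ refines some $\nu_\ell-s\log$. Fix a wall and $j\in J$. Approximate $u$ by rational points $a$ of the wall at which the other coordinates indexed by $J$ have very large valuation. Then $\nu_\ell(a_k/a_j)=\nu_\ell(\alpha_j)$, and $a_j\prec a_k$ by (5.3). Thus $\nu_\ell(\alpha_j)\ge s\log(a_k/a_j)$, and (5.2) follows.

(iii) Order $\Gamma$ by $\nu_\ell-s\log$, breaking ties by size. At a rational point $a$ in the closure of a wall, the ultrametric inequality gives $j\in J$ with $\nu_\ell(a_k/a_j)\ge\nu_\ell(\alpha_j)$. The strict form of (5.2) yields $a_j\prec a_k$. So $a_k$ is never the least coordinate, and (W) gives (B). □

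To produce members of these families, we use functions with known growth. Let $\mathcal A\subset\mathbb Q_+^k$ be finite, and put $N(u):=\max_{\alpha\in\mathcal A}\langle\alpha,u\rangle$. Assume that $N(u)>\max_ju_j$ for all nonzero $u\ge0$. A continuous semi-algebraic function is *of type* $\mathcal A$ if, outside a compact set, it lies between two positive multiples of

$$\sum_{\alpha\in\mathcal A}\prod_j(1+|x_j|)^{\alpha_j}.$$

**Lemma 5.1** *Let $\sigma\varphi$ be of type $\mathcal A$. Then $\varphi$ satisfies* (A). *It satisfies* (B) *for $(\prec,\sigma)$ if and only if every nonzero $u\in\mathbb Q_+^k$ has a nonzero coordinate $u_j\prec N(u)$. For rational $c>1$, the function $-\sigma|t|^c$ satisfies* (B) *for $(\prec,\sigma)$ if and only if $c\prec1$.*

*Proof* Fix a frame and write $(x,y)=v_0+\sum_i\omega_iv_i+\epsilon$, with $a=\deg\omega\in W_r$ and $\epsilon\to0$. Each coordinate either has a finite limit fixed by the frame, or has a fixed sign and degree $a_i$ for a fixed index $i$.

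If $x$ is bounded, or if $\sigma y$ does not tend to $+\infty$, then $D_F$ and $\widetilde D_F$ are both empty or both equal to $W_r\cap\Gamma^r$.

Otherwise, let $a_i=\deg y$. Let $u_j=\deg x_j$ for unbounded $x_j$, and $u_j=0$ for the rest. Membership in the epigraph implies $\sigma(a_i-N(u))\ge0$, and it follows from the strict inequality. In the case of equality, $a_i>\max_ju_j$, so $\omega_i$ does not occur in $x$. Multiplying $\omega_i$ by a suitable positive constant then gives a point of the slice.

So both sets are defined by $\sigma(a_i-N(u))\ge0$. A coordinate cannot be moved in the direction $-\sigma$ only when it is $a_i$ and equality holds. Every nonzero $u\in\mathbb Q_+^k$ arises from some frame, which gives the criterion.

For $-\sigma|t|^c$, the inequality is $\sigma(cu_1-a_i)\ge0$, and the coordinate that cannot be moved at equality is $u_1$. This gives the last assertion. □

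Let $\mathcal F(\prec,\sigma)$ be the family of all continuous semi-algebraic functions that satisfy (A) and (B) for $(\prec,\sigma)$. Write $\prec'$ for the reverse of $\prec$.

**Theorem 5.2** *For each exotic order $\prec$, one of the families $\mathcal F(\prec,1)$ and $\mathcal F(\prec',-1)$ contains the other. Denote the larger one by $\mathcal F_\prec$.*

(i) *The map $\prec\ \mapsto\mathcal F_\prec$ is a bijection from the exotic orders onto the maximal mixed families of continuous semi-algebraic functions with the Frank–Wolfe property. Every mixed family with this property lies in some $\mathcal F_\prec$.*

(ii) *Some member of $\mathcal F_\prec$ has a wall of length at least three if and only if $\prec$ or $\prec'$ is adic.*

*Proof* Let $c>1$ be rational. By Lemma 5.1, each of the two families contains $|t|^c$ exactly when $c\succ1$, and $-|t|^c$ exactly when $c\prec1$. So both are mixed, and both have the Frank–Wolfe property by Theorem 4.1.

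The orders $\prec$ and $\prec'$ are not both adic. By Theorem 5.1(ii), one of the families has only walls of length two. Suppose it is $\mathcal F(\prec,1)$; the other case is symmetric. By (5.3), its walls are $u_k\ge\alpha u_j$ with $\alpha\succ1$. At a rational point in the closure of such a wall, $u_j$ is not the $\prec$-greatest coordinate. By Proposition 3.2(ii) and (W), the $\prec$-greatest coordinate can therefore always be increased. Thus $\mathcal F(\prec,1)\subset\mathcal F(\prec',-1)$.

(i) By Theorem 4.1, every mixed family with the Frank–Wolfe property lies in some $\mathcal F_\prec$. The functions $\pm|t|^c$ show that distinct orders give incomparable families. This proves (i).

(ii) Necessity follows from Theorem 5.1(ii). For sufficiency, let $\prec$ refine $\nu_\ell-s\log$. Choose rationals $\alpha\in(1.9,2.1)$ and $c\in(2.9,3.1)$ whose valuations at $\ell$ exceed $|s|\log9$. Put

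$$\varphi(x):=|x_1|^c+|x_2|^c+|x_1x_2|^\alpha.$$

This function has $N(u)=\max\{cu_1,cu_2,\alpha u_1+\alpha u_2\}$. Since $2\alpha>c$, it has a wall of length three.

Every coordinate that occurs in a maximizing term satisfies $1<N(u)/u_j<9$. By the ultrametric inequality, one of them also satisfies $\nu_\ell(N(u)/u_j)>|s|\log9$, and so $u_j\prec N(u)$. Lemma 5.1 gives $\varphi\in\mathcal F(\prec,1)$. If $\prec'$ is adic, the same argument gives $-\varphi\in\mathcal F(\prec',-1)$. □

For products of powers, the classification becomes a divisibility test.

**Corollary 5.1** *Let $\alpha_1,\dots,\alpha_k$ and $q_1,\dots,q_m$ be integers greater than $1$, where $k\ge2$ and $m\ge1$. Let $\varphi$ be any function of type $\{(\alpha_1,\dots,\alpha_k)\}$, for instance $\prod_j(1+|x_j|^{\alpha_j})$. The family*

$$\{\varphi,\ -|t|^{q_1},\dots,-|t|^{q_m}\}$$

*has the Frank–Wolfe property if and only if some prime divides every $\alpha_j$ and no $q_i$.*

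*Proof* Given such a prime $\ell$, order $\Gamma$ by $\nu_\ell$, breaking ties by the reverse of the usual order. Then $q_i\prec1$. Moreover, $\nu_\ell(\langle\alpha,u\rangle)>\min_j\nu_\ell(u_j)$ for nonzero $u\in\mathbb Q_+^k$. Lemma 5.1 and Theorem 4.1 apply with $\sigma=1$.

Conversely, suppose that the family has the Frank–Wolfe property. The function $\varphi$ has walls of length $k+1\geq 3$, on which the degree of the epigraph variable equals $\langle\alpha,u\rangle$. By Theorem 5.1, $\sigma=1$ and $\prec$ refines some $\nu_\ell-s\log$. Letting the smallest $u_j$ tend to $0$ in (5.2) gives $s\le0$. Since $q_i\prec1$, we have $0\le\nu_\ell(q_i)\le s\log q_i$. Hence $s=0$, and $\ell$ divides no $q_i$.

Suppose that $\ell$ does not divide some $\alpha_j$, say $\alpha_1$. Take an integer $h>\nu_\ell(\alpha_2)$. Choose positive integers $M,M'$ such that

$$\alpha_1^M\equiv q_1^{M'}\equiv1\pmod{\ell^h},\qquad c:=q_1^{M'}\alpha_1^{1-M}>\alpha_1.$$

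Then $c=\alpha_1+\alpha_2b$ with $b>0$ and $\nu_\ell(b)>0$, so $b\succ1$. Lemma 5.1 with $u=(1,b,0,\dots,0)$ gives $c\succ1$. The same lemma with $u=e_1$ gives $\alpha_1\succ1$. Together with $q_1\prec1$, this yields $c\prec1$, a contradiction. □

**Example 5.1** The pair $(1+x_1^6)(1+x_2^6)$, $-t^2$ passes the test with the prime $3$. The pair $(1+x_1^2)(1+x_2^2)$, $-|t|^3$ passes it with the prime $2$. The pair $(1+x_1^2)(1+x_2^2)$, $-t^6$ fails.

This failure cannot be seen on lines. The restrictions of the last product to lines have degree $2$ or $4$. Together with $-t^6$, they satisfy (A) and (B) for $\sigma=1$ and any order with $2\succ1\succ6$. Such an order is obtained by comparing the values of $\nu_2-2\nu_3$ and breaking ties by size. Thus the restrictions to lines form a family with the Frank–Wolfe property, although the functions themselves do not.

## 6 Conclusions

We have classified the mixed families of continuous semi-algebraic functions for which a finite optimal value is always attained. The maximal families correspond to the exotic orders of the group of growth exponents. They couple three or more growth rates exactly when the order or its reverse is adic. For locally Lipschitz problems built from them, tangency values decide compactness of the solution set.

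Families that are not mixed are not classified here, and Example 4.1 shows that they admit a further mechanism based on dilation. It also remains open what replaces the group of exponents when exponential or logarithmic terms are allowed.

## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of testing attainment of the optimal value in nonlinear optimization. Math. Program. **184**, 221–241 (2020)
2. Alessandrini, D.: Logarithmic limit sets of real semi-algebraic sets. Adv. Geom. **13**, 155–190 (2013)
3. Allamigeon, X., Gaubert, S., Skomra, M.: Tropical spectrahedra. Discrete Comput. Geom. **63**, 507–548 (2020)
4. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
5. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
6. Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. **110**, 287–314 (2007)
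7. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
8. Bodirsky, M.: Complexity of Infinite-Domain Constraint Satisfaction. Cambridge University Press, Cambridge (2021)
9. Del Pia, A., Sommerfeld, B.: Frank–Wolfe theorems for mixed integer quadratic optimization (2026). arXiv:2611.15055
10. Dinh, S.T., Ha, H.V., Pham, T.S.: A Frank–Wolfe type theorem for nondegenerate polynomial programs. Math. Program. **147**, 519–538 (2014)
11. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Q. **3**, 95–110 (1956)
12. Hung, N.C., Chuong, T.D., Anh, N.L.H.: Solution existence and compactness analysis for nonsmooth optimization problems. J. Optim. Theory Appl. **205**, 18 (2025)
13. Klee, V.: Asymptotes and projections of convex sets. Math. Scand. **8**, 356–362 (1960)
14. Lee, J.H., Lee, G.M., Pham, T.S.: Existence theorems for optimal solutions in semi-algebraic optimization (2023). arXiv:2308.05349
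15. Luo, Z.-Q., Zhang, S.: On extensions of the Frank–Wolfe theorems. Comput. Optim. Appl. **13**, 87–110 (1999)
16. Marker, D., Peterzil, Y., Pillay, A.: Additive reducts of real closed fields. J. Symb. Log. **57**, 109–117 (1992)
17. Martínez-Legaz, J.E., Noll, D., Sosa, W.: Non-polyhedral extensions of the Frank-and-Wolfe theorem (2018). arXiv:1805.03451
18. Ostrowski, A.: Über einige Lösungen der Funktionalgleichung $\varphi(x)\cdot\varphi(y)=\varphi(xy)$. Acta Math. **41**, 271–284 (1916)
19. Ozdaglar, A.E., Tseng, P.: Existence of global minima for constrained optimization. J. Optim. Theory Appl. **128**, 523–546 (2006)
20. Pham, T.S.: Tangencies and polynomial optimization. Math. Program. **199**, 1239–1272 (2023)
21. An extension of the Frank–Wolfe theorem. Preprint (2026). arXiv:2612.08692
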